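# An Elementary Consistency Proof for Neural Mean Embeddings in Back-door and Front-door Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gretton estimate treatment effects by two successive neural regressions. Using Rademacher complexity, they prove uniform error bounds of order $n^{-1/(4\beta)}$ for the average effect and $n^{-1/(4\beta)}+n^{-1/(4\beta')}$ for the effect on the treated. We give a short, self-contained proof of this theorem. Every statistical step is an instance of one least squares lemma, which follows from Markov's inequality and a union bound over a grid of weights. Under the same assumptions, the proof doubles both exponents up to logarithmic factors. It also accounts for the use of the same sample in both stages.

## 1 Introduction

Back-door adjustment turns a question about interventions into two statistical tasks: regress the outcome on the treatment and covariates, then average over the covariates (Pearl, 1995). When the regression function is linear in a set of features, the second task only requires the mean, or conditional mean, of those features. Singh et al. (2020) developed this approach for kernel features. Xu and Gretton (2022) extended it to features learned by neural networks.

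The main theorem of Xu and Gretton states that the resulting estimators converge uniformly over treatments. Its proof uses:

- a Rademacher generalization bound, which rests on symmetrization, contraction and McDiarmid's inequality (Mohri et al., 2018);
- the layer-peeling theorem of Neyshabur et al. (2015);
- a convex hull and polarization argument for tensor products of features;
- Hoeffding's inequality for the marginal feature mean.

We show that none of these is needed. The first stage, the conditional feature mean and the sample average of the features are all least squares fits, the last one over constant functions. In each fit, both the target and the predictor are Lipschitz functions of finitely many bounded weights. One exponential moment calculation on a grid of weights then controls all target–predictor pairs at once. The grid method is classical and goes back at least to Barron (1991, 1994). Our contribution is to reduce the whole theorem to it.

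Sections 2 and 3 recall the causal parameters and their estimators. Section 4 states the results, and Section 5 discusses earlier work. Appendix A.1 contains the complete proof, which relies on no result from the cited papers.

## 2 Problem Setting

We observe $n\ge2$ independent copies $(a_i,x_i,y_i)$ of $(A,X,Y)\sim P$. Here $A\in\mathcal A\subset\mathbb R^D$ is the treatment, $X\in\mathcal X\subset\mathbb R^D$ is a back-door variable, and $Y\in[-R,R]$ is the outcome. We write $\|\cdot\|_{P(V)}$ for the $L^2$ norm under the law of $V$, and $\|\cdot\|_\infty$ for the supremum norm of a function or vector. Conditional expectations refer to fixed regular conditional distributions.

The inputs $A$ and $X$ are almost surely bounded. Xu and Gretton use this too: their $O(n^{-1/2})$ complexity bound absorbs $\max_i\|a_i\|$ and $\max_i\|x_i\|$ into its constant.

**Causal Parameters.** Let $g(a,x)=\mathbb E[Y\mid A=a,X=x]$. The targets are the average treatment effect (ATE) and the average treatment effect on the treated (ATT), in their back-door forms

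$$
\theta_{\rm ATE}(a)=\int g(a,x)\,P(dx),\qquad
\theta_{\rm ATT}(a;a')=\int g(a,x)\,P(dx\mid A=a').
$$

## 3 Algorithms

The hypothesis spaces and estimators in this section are those analyzed by Xu and Gretton (2022, Sections 3–4 and Appendix A.2).

**Hypothesis spaces.** Let $\sigma$ be the ReLU. Fix a depth $L$, a width and a bound $\gamma$, and set

$$
\mathcal H_{\rm NN}=\Big\{s\mapsto W^{(L)}\sigma\big(\cdots\sigma(W^{(1)}s)\big)\ :\ \prod_{l=1}^L\|W^{(l)}\|\le\gamma\Big\}.
$$

Any matrix norms may be used. A single feature belongs to

$$
\mathcal H_\phi=\{\min(1,\max(0,f)):f\in\mathcal H_{\rm NN}\},
$$

and the first-stage class is

$$
\mathcal H_g=\big\{(a,x)\mapsto w^\top(\phi_A(a)\otimes\phi_X(x))\ :\ \|w\|_1\le R,\ \phi_A\in\mathcal H_\phi^{d_1},\ \phi_X\in\mathcal H_\phi^{d_2}\big\}.
$$

Its members take values in $[-R,R]$.

The second-stage class $\mathcal H_f$ is any set of $[-1,1]$-valued functions $\tau\circ f$ on $\mathcal A$, where $f\in\mathcal H_{\rm NN}$ and $\tau$ is a fixed Lipschitz map, such as the identity or a truncation. Its depth, width and norm bound may differ from those of the first stage.

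**Back-door adjustment.** The first stage computes

$$
\hat g=\hat w^\top(\hat\phi_A\otimes\hat\phi_X)\in\operatorname*{argmin}_{h\in\mathcal H_g}\sum_{i=1}^n\big(y_i-h(a_i,x_i)\big)^2 .
$$

The second stage estimates the feature means

$$
\mu^*=\int\hat\phi_X(x)\,P(dx),\qquad f^*(a')=\int\hat\phi_X(x)\,P(dx\mid A=a')
$$

by

$$
\hat\mu=\frac1n\sum_{i=1}^n\hat\phi_X(x_i),\qquad
\hat f\in\operatorname*{argmin}_{f\in\mathcal H_f^{d_2}}\sum_{i=1}^n\|\hat\phi_X(x_i)-f(a_i)\|_2^2 .
$$

The resulting estimators are

$$
\hat\theta_{\rm ATE}(a)=\hat w^\top\big(\hat\phi_A(a)\otimes\hat\mu\big),\qquad
\hat\theta_{\rm ATT}(a;a')=\hat w^\top\big(\hat\phi_A(a)\otimes\hat f(a')\big).
$$

## 4 Theoretical Analysis

We state one regression bound that serves both stages, and then the theorem for the causal parameters.

**Consistency for both stages.** Call a class of measurable functions of a random vector $S$ *parametric* if it can be written as $\{f_t:t\in\Theta\}$, where $\Theta\subset[0,1]^k$ and, almost surely, $t\mapsto f_t(S)$ is $K$-Lipschitz for $\|\cdot\|_\infty$. Here $k$ and $K$ are deterministic.

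**Lemma 1.** *The classes $\mathcal H_\phi$, $\mathcal H_f$ and $\mathcal H_g$ are parametric.*

The next lemma says that a predictor which fits the sample as well as the conditional mean must be close to the conditional mean. It is uniform over targets, so the target may be learned from the same sample.

**Lemma 2.** *Let $(z_i,v_i)_{i\le n}$ be independent copies of $(Z,V)$. Let $\mathcal U$ and $\mathcal H$ be parametric classes of $[-1,1]$-valued functions of $Z$ and of $V$, respectively, with $k$ parameters in total and Lipschitz constant $K$. Write $\bar u(v)=\mathbb E[u(Z)\mid V=v]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every pair $(u,h)\in\mathcal U\times\mathcal H$ with*

$$
\sum_{i=1}^n\big(u(z_i)-h(v_i)\big)^2\le\sum_{i=1}^n\big(u(z_i)-\bar u(v_i)\big)^2 \tag{1}
$$

*satisfies*

$$
\|h-\bar u\|_{P(V)}\le\varepsilon_n:=\sqrt{\frac{64\log(n^k/\delta)+48K}{n}} . \tag{2}
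$$

**Consistency of the causal estimator.** The following are the hypotheses of Xu and Gretton, grouped by stage. The second is needed only for the ATT.

**Assumption 1.** *We have $g\in\mathcal H_g$, and there are $c,\beta>0$ such that*

$$
\|h_1-h_2\|_\infty\le\frac1c\|h_1-h_2\|_{P(A,X)}^{1/\beta}\qquad\text{for all }h_1,h_2\in\mathcal H_g .
$$

**Assumption 2.** *We have $f^*\in\mathcal H_f^{d_2}$, and there are $c',\beta'>0$ such that*

$$
\sup_{a\in\mathcal A}\|f(a)-\tilde f(a)\|_\infty\le\frac1{c'}\Big(\max_{j\le d_2}\|f_j-\tilde f_j\|_{P(A)}\Big)^{1/\beta'}\qquad\text{for all }f,\tilde f\in\mathcal H_f^{d_2}.
$$

**Theorem 1.** *There are $k$ and $K$, depending only on the hypothesis spaces and the bound on $(A,X)$, for which the following holds with $\varepsilon_n$ as in (2). Under Assumption 1, with probability at least $1-2\delta$,*

$$
\sup_{a\in\mathcal A}|\theta_{\rm ATE}(a)-\hat\theta_{\rm ATE}(a)|\le\frac1c(R\varepsilon_n)^{1/\beta}+R\varepsilon_n . \tag{3}
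$$

*Under Assumptions 1 and 2, with probability at least $1-2\delta$,*

$$
\sup_{a,a'\in\mathcal A}|\theta_{\rm ATT}(a;a')-\hat\theta_{\rm ATT}(a;a')|\le\frac1c(R\varepsilon_n)^{1/\beta}+\frac R{c'}\,\varepsilon_n^{1/\beta'} . \tag{4}
$$

*In particular, for fixed $\delta$, the two errors are respectively*

$$
O\Big(\big(\tfrac{\log n}{n}\big)^{\frac1{2\beta}}\Big)
\qquad\text{and}\qquad
O\Big(\big(\tfrac{\log n}{n}\big)^{\frac1{2\beta}}+\big(\tfrac{\log n}{n}\big)^{\frac1{2\beta'}}\Big).
$$

Since $(\log n)/n\le n^{-1/2}$, this contains the theorem of Xu and Gretton, which asserts the rates $O(n^{-1/(4\beta)})$ and $O(n^{-1/(4\beta)}+n^{-1/(4\beta')})$ with probability $1-4\delta$.

As in their statement, $O(\cdot)$ refers to growing $n$ with the hypothesis spaces fixed. Our constants grow with the number of weights. Their intermediate Rademacher estimate is expressed through weight norms and can give a smaller bound for very wide networks at a given $n$. We neither use nor reprove that estimate.

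## 5 Related Work

The only earlier proof of the theorem that we know is that of Xu and Gretton (2022). We keep its final deterministic step, inequality (6) below, and replace its statistical part. Their second-stage bounds are derived for a given feature map and then applied to $\hat\phi_X$. Since $\hat\phi_X$ is fitted on the same observations, that step requires sample splitting or uniformity over features. Lemma 2 supplies the uniformity.

For a fixed target, Lemma 2 is a standard kind of result. Barron (1991, 1994) obtained squared estimation errors of order $(\log n)/n$ by discretizing network weights and bounding the variance of the excess loss by its mean. Covering versions appear in Cucker and Smale (2002) and Schmidt-Hieber (2020), and Deng et al. (2026) give sharp covering bounds for fixed ReLU architectures. Comparing the excess risk with twice its empirical value is also standard (Györfi et al., 2002). The rescaling of layers in Lemma 1 is used by Neyshabur et al. (2015).

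Regression on learned targets has been analyzed for deep feature instrumental variable regression (Xu et al., 2021; Kim et al., 2025), and the idea of a bound that is uniform over targets is familiar from that setting. Bozkurt et al. (2026) analyze neural mean embeddings for proxy causal learning, using separate folds for the stages. These works concern different estimators and error criteria.

## 6 Conclusion

Uniform consistency of the neural mean embedding estimators follows from one elementary least squares bound, applied three times. Placing the target's weights on the same grid as the predictor's lets this bound cover both stages on a single sample. Tensor products need no separate complexity estimate, since a product of bounded Lipschitz functions is Lipschitz.

## References

- Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.
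- Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14.
- Bozkurt, B., Galashov, A., Meunier, D., Shen, Z., Gretton, A., and Zenati, H. (2026). Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514.
- Cucker, F. and Smale, S. (2002). On the mathematical foundations of learning. *Bulletin of the AMS* 39.
- Deng, R., Shen, G., and Xiong, T. (2026). Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Kim, J., Meunier, D., Gretton, A., Suzuki, T., and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.
- Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.
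- Neyshabur, B., Tomioka, R., and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.
- Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.
- Singh, R., Xu, L., and Gretton, A. (2020). Kernel methods for causal functions: dose, heterogeneous, and incremental response curves. arXiv:2010.04855.
- Xu, L., Chen, Y., Srinivasan, S., de Freitas, N., Doucet, A., and Gretton, A. (2021). Learning deep features in instrumental variable regression. *ICLR*.
- Xu, L. and Gretton, A. (2022). A neural mean embedding approach for back-door and front-door adjustment. arXiv:2210.06610; *ICLR* 2023.

## A Technical Details

### A.1 Consistency Results

**Proof of Lemma 1.** A network with a zero weight matrix is the zero function, so we may take all its weights to be zero. Otherwise, since $\sigma(\lambda s)=\lambda\sigma(s)$ for $\lambda>0$, multiplying the matrices by positive numbers with product one leaves the function unchanged. We can therefore make all their norms equal, and hence at most $\gamma^{1/L}$.

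Together with $\|w\|_1\le R$, this indexes each class by a bounded set of weight vectors. The value of a function is obtained from its weights and its input by finitely many sums, products and Lipschitz maps. It is therefore jointly Lipschitz in weights and input on bounded sets. The inputs are almost surely bounded, and an affine rescaling puts the weights in a unit cube. ∎

**Proof of Lemma 2.** Index the pairs $(u,h)$ by $t\in\Theta\subset[0,1]^k$, and consider the excess loss

$$
T_t=(u-h)^2-(u-\bar u)^2=(\bar u-h)(2u-h-\bar u).
$$

The last factor is at most $4$ in absolute value, and its conditional mean given $V$ is $\bar u-h$. Thus

$$
r_t:=\mathbb E\,T_t=\|h-\bar u\|_{P(V)}^2,\qquad \mathbb E\,T_t^2\le16\,r_t .
$$

Since $|T_t|\le4$ and $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$
\mathbb E\,e^{-T_t/32}\le1-\frac{r_t}{32}+\frac{16\,r_t}{32^2}=1-\frac{r_t}{64}\le e^{-r_t/64}.
$$

Put $\Delta_t=r_t-\frac2n\sum_{i=1}^nT_t(z_i,v_i)$. By independence, $\mathbb E\,e^{n\Delta_t/64}\le1$.

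Cut $[0,1]^k$ into $n^k$ cubes of side $1/n$, and fix one point of $\Theta$ in each cube that meets $\Theta$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these points satisfy

$$
\Delta_t\le\frac{64}{n}\log\frac{n^k}{\delta}.
$$

Almost surely, $u$ and $h$ are $K$-Lipschitz in $t$, and so is $\bar u$, being an average of $u$. The differences $u-h$ and $u-\bar u$ are then $2K$-Lipschitz with values in $[-2,2]$. Hence $T_t$ is $16K$-Lipschitz and $\Delta_t$ is $48K$-Lipschitz. Every $t\in\Theta$ is within $1/n$ of a chosen point, so $\Delta_t\le\varepsilon_n^2$ on all of $\Theta$.

Finally, condition (1) says that $\sum_iT_t(z_i,v_i)\le0$, which gives $r_t\le\Delta_t\le\varepsilon_n^2$. ∎

**Proof of Theorem 1.** Apply Lemma 2 to each row of the following table. The last row is used only for the ATT. The network classes are parametric by Lemma 1 and the other two trivially so. Take $k$ and $K$ to be the largest values that occur.

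| $Z$ | $V$ | $\mathcal U$ | $\mathcal H$ | fitted pair $(u,h)$ | $\bar u$ |
|---|---|---|---|---|---|
| $Y$ | $(A,X)$ | $\{y\mapsto y/R\}$ | $\mathcal H_g/R$ | $(y/R,\ \hat g/R)$ | $g/R$ |
| $X$ | a constant | $\mathcal H_\phi$ | constants in $[-1,1]$ | $(\hat\phi_{X,j},\ \hat\mu_j)$ | $\mu^*_j$ |
| $X$ | $A$ | $\mathcal H_\phi$ | $\mathcal H_f$ | $(\hat\phi_{X,j},\ \hat f_j)$ | $f^*_j$ |

In each row, $h$ minimizes the empirical squared error for the target $u$ over $\mathcal H$. In the second row, this is because the sample mean is the best constant fit. In the third, it is because the vector loss is a sum over coordinates and $\mathcal H_f^{d_2}$ is a product.

Moreover $\bar u\in\mathcal H$, automatically in the second row and by assumption in the others. So (1) holds, and each of the bounds

$$
\|\hat g-g\|_{P(A,X)}\le R\varepsilon_n,\qquad
\|\hat\mu-\mu^*\|_\infty\le\varepsilon_n,\qquad
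\max_j\|\hat f_j-f^*_j\|_{P(A)}\le\varepsilon_n \tag{5}
$$

has probability at least $1-\delta$. No union bound over $j$ is needed, because Lemma 2 covers all pairs simultaneously.

Let $Q$ be any distribution on $\mathcal X$, and let $b\in\mathbb R^{d_2}$. By linearity,

$$
\int\hat g(a,x)\,Q(dx)=\hat w^\top\Big(\hat\phi_A(a)\otimes\int\hat\phi_X\,dQ\Big).
$$

Since $\|\hat w\|_1\le R$ and $\|\hat\phi_A(a)\|_\infty\le1$, the triangle inequality gives

$$
\Big|\int g(a,x)\,Q(dx)-\hat w^\top\big(\hat\phi_A(a)\otimes b\big)\Big|
\le\|g-\hat g\|_\infty+R\,\Big\|\int\hat\phi_X\,dQ-b\Big\|_\infty . \tag{6}
$$

By the first bound in (5) and Assumption 1, $\|g-\hat g\|_\infty\le c^{-1}(R\varepsilon_n)^{1/\beta}$. We now make two choices of $Q$ and $b$.

- With $Q=P(dx)$ and $b=\hat\mu$, the second bound in (5) gives (3).
- With $Q=P(dx\mid A=a')$ and $b=\hat f(a')$, the third bound in (5) and Assumption 2 give (4).

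Each conclusion uses two of the three events, so it holds with probability at least $1-2\delta$.

The stated rates follow from $\varepsilon_n=O(\sqrt{(\log n)/n})$, once we check that the term $R\varepsilon_n$ in (3) is $O(\varepsilon_n^{1/\beta})$. If $\mathcal H_g=\{0\}$, the ATE error is zero. Otherwise take a nonzero $h\in\mathcal H_g$. For $0<\lambda\le1$, Assumption 1 applied to $\lambda h$ and $0$ gives $\lambda\|h\|_\infty\le c^{-1}(\lambda R)^{1/\beta}$. Letting $\lambda\to0$ forces $\beta\ge1$, as required. ∎

### A.2 Front-door Adjustment

Xu and Gretton state their theorem for the back-door case and remark that the front-door case is analogous. It follows from Theorem 1. Replace $X$ by the front-door variable $M$ throughout, including in Assumptions 1 and 2.

The front-door ATT and its estimator are

$$
\int g(a',m)\,P(dm\mid A=a)\qquad\text{and}\qquad \hat w^\top\big(\hat\phi_A(a')\otimes\hat f(a)\big).
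$$

These are the back-door expressions with $a$ and $a'$ exchanged, so (4) applies.

The front-door ATE is the average of the first expression over $a'\sim P(A)$, and averaging both expressions preserves the bound (4). The ATE estimator then replaces $\int\hat\phi_A(a')\,P(da')$ by $\frac1n\sum_i\hat\phi_A(a_i)$. By the second row of the table with $Z=A$, and since $\|\hat f(a)\|_\infty\le1$, this changes its value by at most $R\varepsilon_n$. With probability at least $1-3\delta$, the uniform ATE error is therefore at most the right side of (4) plus $R\varepsilon_n$.
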